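# Truthful Pricing of Energy Storage in Real-time Markets: One Cost Parameter versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a real-time market can make truthful bidding optimal for an energy storage resource (ESR) under arbitrary forecast errors, counting every effect of the bid on the ESR's own payment. Suppose that the only private parameter is the cost of cycling one MWh, and that the ESR faces convex per-interval system costs that do not depend on its bid. We show that its realized throughput under rolling-window dispatch is nonincreasing in its bid for every sequence of forecasts. This gives a real-time settlement that is truthful, has zero lost opportunity cost, and is the cheapest truthful settlement that covers cost. The result does not extend to a second parameter. If a distinct Lipschitz cost term with a private weight is added, no payment rule makes rolling-window dispatch truthful in all scenarios. If the charging and discharging prices are both private and the final state of charge is free, no truthful mechanism, whatever its dispatch, guarantees a positive fraction of the value of storage. For $M$ one-parameter participants of comparable size and a smooth convex system cost on a known scenario tree, a sequential clearing is exactly truthful and loses $O(\log M/M)$.

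## I. Introduction

Grid operators increasingly rely on batteries to follow net demand, and many schedule them by *rolling-window dispatch*. The operator optimizes over a few forecast intervals, implements the first, and repeats with new forecasts. An ESR may therefore be told to charge for a price spike that never arrives. Locational marginal pricing (LMP) then leaves it with a loss, and the uplift that repays the loss is computed from a bid that is hard to verify.

Chen, Tong and Guo [1] showed that uniform prices generally leave lost opportunity costs (LOC), and that LOC uplifts reward untruthful bids. They extended temporal locational marginal pricing (TLMP) to ESRs and proved that it gives zero LOC and truthful bidding by price takers under arbitrary forecast errors. Their truthfulness result holds the ESR's *individual* price fixed while its bid varies. That price, however, depends on the bid. Whenever an ESR operates strictly inside its power limits, its TLMP equals its own bid. An arbitrarily small ESR can thus raise its payment without moving any system price (Section V-A).

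This leaves open the question that motivated TLMP. When the bidder understands how its bid enters its settlement, does *any* pricing rule make truthful bidding optimal regardless of forecast errors?

### A. Related Work

TLMP is developed for generators in [2] and for stochastic storage dispatch in [3], under the same price-taking convention. Cho and Papavasiliou [4] study prices that minimize expected LOC. Recent work seeks uniform prices that reduce or remove make-whole uplifts [5], [6]. The closest incentive result is in [6], which fixes only the system price and proves local truthfulness for inframarginal generators. Bansal et al. [7] obtain truthful cycling bids from price-taking storage in a one-shot market. Baldick [8] proposes replacing interval-by-interval storage bids with a degradation cost and an end-of-horizon bid. None of these works determines which bid formats admit a payment that is truthful for every forecast sequence.

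We use standard tools from mechanism design. The integral payment for a monotone one-parameter allocation is due to Myerson [9] and Archer and Tardos [10], and the convexity criterion is due to Rochet [11]. Pathwise monotonicity appears as a sufficient condition in dynamic mechanism design [12]. The dynamic pivot mechanism [13] handles general types, but its incentives hold in expectation over future events. Our negative results are in the spirit of the limits on ex post implementation in [14] and on truthful bandit mechanisms in [15].

Our monotonicity proof uses Topkis's lattice argument [16]. Cumulative variables are a known device in inventory theory [17], and related structure of optimal storage policies appears in [18]. The sequential clearing adapts random-order online convex optimization [19].

### B. Summary of Contributions

The contribution is threefold. Throughout, physical parameters are public and bids are submitted once, before the horizon begins.

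First, we prove impossibility results that cover all payment rules, whether uniform, discriminative or nonlinear.

- Over all convex scenarios, rolling-window dispatch cannot elicit the weight of any distinct Lipschitz cost term together with the cycling cost (Theorem 1).
- With the two-price bids simulated in [1] and a free final state of charge (SOC), changing the dispatch does not help. No positive fraction of the value of storage can be guaranteed, even for a price taker (Theorem 2).
- With interval-by-interval bids that let the ESR manage its own SOC, a truthful dispatch must, for almost every bid, ignore all news after an initial period (Theorem 3).

Second, we show that the cycling cost alone can be elicited, with no change to rolling-window dispatch beyond a tie-breaking rule, when the convex system costs facing the ESR do not depend on its bid. We determine all truthful settlements in this case (Theorems 4 and 5).

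Third, we show that this conclusion can fail when two large ESRs are dispatched jointly. For smooth system costs on a known scenario tree, a modified clearing restores exact truthfulness at a cost that vanishes with the number of participants (Theorem 6).

## II. Rolling-window dispatch and pricing models

Consider an ESR over the horizon $\{1,\dots,T\}$, with energy measured on the storage side. Its SOC changes by $x_t$ in interval $t$. The set $X$ of feasible schedules is given by
$$-r^{D}\le x_t\le r^{C},\qquad 0\le E_t:=E_0+\sum_{s\le t}x_s\le \bar E ,$$
where $r^C,r^D,\bar E>0$. Let $C_t=\sum_{s\le t}x_s^+$ and $D_t=\sum_{s\le t}x_s^-$ be the cumulative charge and discharge. We call $D_T$ the *throughput*. With efficiencies $\xi^C,\xi^D\in(0,1]$, the withdrawal from the grid is the convex function $w(x)=x^+/\xi^C-\xi^Dx^-$.

With a constant discharging cost $\theta^D$ and charging benefit $\theta^C<\theta^D$, the ESR's cost is
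$$\theta^DD_T-\theta^CC_T=cD_T-\theta^C(E_T-E_0),\qquad c:=\theta^D-\theta^C. \tag{1}$$
We call $c$ the *cycling cost*. It is the only relevant private parameter if the market fixes $E_T$, or if $\theta^C$ is public and the last term of (1) is settled separately at face value. In these cases we take the cost to be $cD_T$, with $c\in(0,\bar c\,]$.

The forecast $\omega_t$ at time $t$ is a finite tree covering intervals $t$ to $\min\{t+W-1,T\}$. Its root is the binding interval, and node $v$ has probability $p_v>0$. A deterministic forecast is a single path. Each node carries two closed convex functions:

- $f_v(x)$ is the cost to the rest of the system of an SOC change $x$.
- $\psi_v(E)$ expresses the operator's SOC requirements and its valuation of stored energy.

They equal $+\infty$ outside the power and SOC limits, and may impose tighter limits. Given the bid $c$ and the realized $E_{t-1}$, the operator solves
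$$\text{minimize}\ \ \sum_v p_v\big[f_v(x_v)+\psi_v(E_v)+c\,x_v^-\big]\quad\text{subject to}\ \ E_v=E_{\mathrm{parent}(v)}+x_v, \tag{2}$$
and implements the root decision. Ties go to the plan with the smallest $\sum_v(C_v+D_v)$.

A *scenario* is any sequence $\omega=(\omega_1,\dots,\omega_T)$ for which these problems are feasible under every bid. Successive forecasts need not be related in any way.

**Assumption A.** The scenario does not depend on the ESR's bid.

This covers two cases.

1. The ESR is a price taker. Then $f_v(x)=\lambda_vw(x)$, where the binding and advisory LMPs $\lambda_v\ge0$ are unaffected by its bid. The rest of the market is arbitrary.
2. The ESR has any size, the other resources have convex costs and no intertemporal constraints, and system cost is nondecreasing in the ESR's withdrawal. Here the ESR may move prices, and a DC network is allowed.

Assumption A is in force except in Sections IV-C and V-B.

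More generally, a *dispatch rule* maps a bid $\theta$ and a scenario to a schedule $x(\theta,\omega)\in X$, where $x_t$ depends on $\omega$ only through $\omega_1,\dots,\omega_t$. A *payment rule* is any real function $P(\theta,\omega)$. It is the net payment to the ESR, including energy purchases and uplifts. Let $q_\theta$ be the cost function of type $\theta$. The mechanism $(x,P)$ is *$\varepsilon$-truthful* if
$$P(\theta,\omega)-q_\theta(x(\theta,\omega))\ \ge\ P(\theta',\omega)-q_\theta(x(\theta',\omega))-\varepsilon\quad\text{for all }\theta,\theta',\omega. \tag{3}$$
It is *truthful* if (3) holds with $\varepsilon=0$. Truthful bidding is then optimal whatever the ESR believes about the operator's forecast errors.

## III. Limits on truthful-bidding incentives

### A. A second parameter under rolling-window dispatch

Suppose that the cost is $cD_T(x)+\beta\Phi(x)$, with $\Phi$ public and $(c,\beta)$ private. The term $\Phi$ may represent a separate charging price, a time-of-day adder, a second bid segment, or an SOC-dependent or cycle-depth cost. The operator adds $\beta\Phi$ to (2), evaluated on the realized past, followed by the plan, followed by idling.

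**Theorem 1 (No second parameter).** *Let $T,W\ge2$ and $0<E_0<\bar E$, and let $\Phi$ be Lipschitz on $X$. Let $(c,\beta)$ range over $I\times[0,\bar\beta]$, where $I\subset(0,\infty)$ is a nonempty open interval and $\bar\beta>0$. If some payment rule makes rolling-window dispatch truthful in all scenarios with deterministic forecasts, then $\Phi=kD_T+k_0$ on $X$ for constants $k,k_0$.*

See the appendix for the proof. The only admissible second term is thus another cycling cost. The parameter ranges may be arbitrarily small, so bid caps do not help. The proof uses sloped supply curves and operator-imposed power and SOC requirements. The next result uses neither.

### B. Two prices under an arbitrary dispatch

For $K>0$, consider a lossless price-taking ESR with $\bar E=r^C=r^D=1$, $E_0=0$, $T=2$ and a free final SOC. The first LMP is $1$. The second is $K+1$ or $K+3$ with equal probability, and is revealed in interval 2. The private prices satisfy $\theta^C\in[0,1]$ and $\theta^D\in[K+2,K+3]$. The *value* of a dispatch is the expected system cost it saves, less the ESR's expected cost (1).

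**Theorem 2 (No efficiency guarantee with two prices).** *In this market, suppose that an $\varepsilon$-truthful mechanism attains, for every $(\theta^D,\theta^C)$, at least a fraction $\alpha\in[0,1]$ of the largest value attainable by a dispatch rule. Then*
$$\alpha\le \frac2K+12\sqrt\varepsilon. \tag{4}$$
*The same holds for randomized mechanisms, with profits and values averaged over the mechanism's own randomness.*

See the appendix for the proof. Since $K$ is arbitrary, truthful mechanisms guarantee no positive fraction. The benchmark has no foresight, and the operator knows the true price distribution. The loss comes entirely from requiring (3) in both scenarios. If $\theta^C$ is public, Theorem 5 gives $\alpha=1$ and $\varepsilon=0$ in the same market.

### C. Interval-by-interval bids

Now let the cost be $\sum_t(\theta_t^Dx_t^--\theta_t^Cx_t^+)$, with arbitrary real $\theta^D_t>\theta^C_t$. FERC Order 841 [20] entitles an ESR to manage its own SOC, which we model as follows.

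A dispatch rule *permits self-management after $\tau$* if the following holds for every $t>\tau$, every two scenarios, and every compact set of bids for intervals $t,\dots,T$. Some bids for intervals $1,\dots,t-1$ give $E_{t-1}=0$ in both scenarios and for all later bids in the set, and some other bids likewise give $E_{t-1}=\bar E$. One may think of $\tau$ as the time needed to fill or empty the ESR by bidding extreme prices.

**Theorem 3 (Truthful dispatch is open loop).** *On any set of scenarios, suppose that a truthful mechanism with interval-by-interval bids permits self-management after $\tau$. If two scenarios agree in the first $\tau$ intervals, then for almost every bid they receive the same schedule over the entire horizon.*

See the appendix for the proof.

## IV. Truthful-bidding incentives with cycling-cost bids

### A. A law of supply for rolling-window dispatch

Within one window, a higher bid cannot increase *planned* throughput. Realized throughput is a different matter. Most of each plan is discarded, and different bids lead to different SOCs. A higher bidder may hold energy that a lower bidder has already sold, and so discharge more in a later interval. The next theorem shows that it never overtakes the lower bidder.

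**Theorem 4 (Pathwise law of supply).** *Under Assumption A and the dispatch (2), for every scenario, every $t$ and all bids $0<c<c'$,*
$$C_t(c')\le C_t(c)\qquad\text{and}\qquad D_t(c')\le D_t(c). \tag{5}$$

See the appendix for the proof. The proof also covers a ramp-limited generator with one constant marginal cost, under the same assumption. For a generator, $D_t$ denotes cumulative output, and ties go to the plan with the smallest sum of outputs.

### B. Counterfactual throughput pricing

Let $b_t(s)=D_t(s)-D_{t-1}(s)$ be the discharge in interval $t$ had the ESR bid $s$ from the start. *Counterfactual throughput pricing* (CTP) makes the net payment
$$P_t(c)=c\,b_t(c)+\int_c^{\bar c}b_t(s)\,ds \tag{6}$$
in interval $t$. Its total $P=\sum_tP_t$ is the payment of [9], [10] applied to realized throughput.

We call the forecasts *correct* if the realized path is drawn from one tree spanning the horizon, and each $\omega_t$ is the conditional subtree at the current node.

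**Theorem 5 (Bidding and dispatch incentives under CTP).** *Under Assumption A, the dispatch (2) and cost $cD_T$, statements 1–4 hold in every scenario.*

1. *CTP is truthful.*
2. *$P_t(c)$ is known at time $t$ and is at least the bid-in cost $c\,b_t(c)$.*
3. *There is a tariff $\Gamma_\omega$, independent of the bid, with $P(c)=\Gamma_\omega(D_T(c))$. The dispatch maximizes $\Gamma_\omega(D_T(x))-cD_T(x)$ over $x\in X$, so the LOC under this tariff is zero.*
4. *Every truthful payment for this dispatch equals CTP plus a term that depends only on the scenario. Among those that cover every type's total cost, CTP is the smallest for every bid.*
5. *Suppose that forecasts are correct and the ESR is idle when it bids $\bar c$. Then the dispatch minimizes expected total cost, and $\mathbb E P(c)$ is the expected reduction in $\sum_t(f_t+\psi_t)$ relative to idling. For a price taker whose $\psi_t$ only impose constraints, $\mathbb E P(c)$ equals the expected net LMP revenue.*

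See the appendix for the proof. By statement 3, misreporting and then deviating from the dispatch is also unprofitable. The tariff leaves the ESR indifferent among schedules of equal throughput, and any positive deviation charge breaks that indifference. ESRs with the same physical data and scenario face the same tariff. This is consistent with [1, Theorem 1], which concerns linear energy prices.

If the operator rounds bids up to a grid of $n$ values before dispatching, throughput remains monotone. Statements 1–4 then still hold, and (6) requires $n$ parallel runs of the single-ESR problem (2).

### C. Many participants with market power

When several large ESRs are dispatched jointly, one ESR's bid changes the others' SOCs, and Assumption A fails. Section V-B shows that a truthful payment may then not exist. We therefore change the clearing.

Fix a finite tree spanning the horizon. For processes on this tree, let $\langle y,z\rangle=\mathbb E\sum_ty_tz_t$. There are $M$ participants, each an ESR or a ramp-limited generator with one private parameter in $(0,\bar c\,]$. Participant $i$ withdraws $w_i/M$ and has expected cost $q_i/M$, where $\|w_i\|\le R$ for all its feasible policies. The expected total cost is
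$$J=F\Big(\frac1M\sum_iw_i\Big)+\frac1M\sum_iq_i .$$
The public balancing cost $F$ is finite and convex, with a nonnegative $L$-Lipschitz gradient. Let $J^*$ be the minimum of $J$ over all causal joint policies.

*Sequential clearing* orders the participants uniformly at random. Let $A_k$ be the average of the processes $w_i$ of the first $k$ participants, with $A_0=0$. The $k$th participant is dispatched by (2), with correct forecasts, as a price taker facing the price process $\nabla F(A_{k-1})$. It is paid by CTP, scaled by $1/M$.

**Theorem 6 (Exact truthfulness in a finite market).** *In this model, sequential clearing is truthful and covers each participant's bid-in cost in each interval. This holds for every order, every path of the tree and all bids of the others. Under truthful bids, averaging over the order,*
$$\mathbb E J\le J^*+\frac{5LR^2(1+\ln M)}{2M}. \tag{7}$$

See the appendix for the proof. Only the bound (7) relies on the operator's probabilities being right.

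## V. Case Studies

Both examples use lossless ESRs with power limits $2$, a public $\theta^C=0$, and $W=2$.

### A. LMP, TLMP and CTP for a price taker

Let $\bar E=1$, $E_0=0$, $T=2$ and $\bar c=100$. The first LMP is $20$ and the second is forecast to be $80$. An ESR bidding $s$ charges exactly when $s<60$. It later discharges if $s$ is also below the realized second LMP.

Its power limits never bind, so the optimality conditions of the window problem make its TLMP equal to $0$ when it charges and $s$ when it discharges. The net payments for a completed cycle are as follows.

| Realized second LMP | Bids that complete a cycle | LMP | LMP with LOC uplift | TLMP | CTP |
|---|---|---|---|---|---|
| 50 | $s<50$ | 30 | $\max\{30,s\}$ | $s$ | 50 |
| 100 | $s<60$ | 80 | 80 | $s$ | 60 |

An ESR with true cost $10$ earns nothing under TLMP by bidding truthfully. By bidding $49$ it earns $39$ in both rows, with the same dispatch. The same misreport gains $19$ in the first row under LMP with uplift. It gains nothing under CTP.

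CTP can pay more or less than LMP on a given path, so it is not revenue adequate path by path. By Theorem 5, no truthful cost-covering payment for this dispatch pays less.

### B. Two large ESRs

Let $T=3$. ESR 1 has capacity $1$, starts empty and bids $10$. ESR 2 has capacity $2$, starts with $1$ MWh and bids $15$ or $25$.

Energy costs $10$ in interval 1. The forecast for interval 2 has one MWh of demand that would otherwise be served at marginal cost $100$, and further output has no value. ESR 1 could serve this demand at a total cost of $20$. It therefore charges in interval 1 only if ESR 2 bids $25$. ESR 2 is idle in interval 1 under either bid.

In fact, interval 2 brings one free MWh. Further withdrawals cost $100$, and output has no value. The price in interval 3 is $100$, as forecast.

If ESR 2 bid $15$, the free MWh goes to the cheaper ESR 1, and ESR 2's throughput is $1$. If it bid $25$, ESR 1 is already full, so ESR 2 takes the free MWh and its throughput is $2$. Throughput rises with the bid. By Lemma 1 in the appendix, no payment makes this joint dispatch truthful.

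## VI. Conclusions

Whether storage can be priced truthfully under arbitrary forecast errors depends on the bid format. Under Assumption A, a cycling-cost bid admits a truthful settlement for rolling-window dispatch, unique up to a bid-independent term. A second private parameter rules out every payment for that dispatch over the full class of convex scenarios. Two private prices with a free final SOC rule out every positive worst-case efficiency guarantee. A market that wants this form of truthfulness therefore has reason to fix the final SOC, or its value, and to ask only for the cycling cost.

We have not treated private physical limits or bids revised during the horizon, and we do not claim that the rate in (7) is optimal.

## References

[1] C. Chen, L. Tong and Y. Guo, "Pricing energy storage in real-time market," arXiv:2101.10151, 2021.

[2] Y. Guo, C. Chen and L. Tong, "Pricing multi-interval dispatch under uncertainty, Part I: Dispatch-following incentives," *IEEE Trans. Power Syst.*, vol. 36, 2021.

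[3] C. Chen and L. Tong, "Pricing real-time stochastic storage operations," *Electr. Power Syst. Res.*, vol. 212, 2022.

[4] J. Cho and A. Papavasiliou, "Pricing under uncertainty in multi-interval real-time markets," *Oper. Res.*, vol. 71, 2023.

[5] Y. Yu, J. Liu and C. Chen, "Minimizing bid cost recovery for energy storage with uniform pricing," arXiv:2609.21230, 2026.

[6] C. Chen, V. Norambuena and L. Tong, "Ramping procurement and bid-cost recovery in real-time market," arXiv:2606.19599, 2026.

[7] R. K. Bansal, P. You, D. F. Gayme and E. Mallada, "A market mechanism for truthful bidding with energy storage," arXiv:2109.14596, 2021.

[8] R. Baldick, "A state-of-charge based formulation for storage participation in electricity markets: Technical reference," arXiv:2606.14993, 2026.

[9] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[10] A. Archer and É. Tardos, "Truthful mechanisms for one-parameter agents," *Proc. FOCS*, 2001.

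[11] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[12] A. Pavan, I. Segal and J. Toikka, "Dynamic mechanism design: A Myersonian approach," *Econometrica*, vol. 82, 2014.

[13] D. Bergemann and J. Välimäki, "The dynamic pivot mechanism," *Econometrica*, vol. 78, 2010.

[14] P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu and W. R. Zame, "The limits of ex post implementation," *Econometrica*, vol. 74, 2006.

[15] M. Babaioff, Y. Sharma and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, vol. 43, 2014.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[17] P. Zipkin, "On the structure of lost-sales inventory models," *Oper. Res.*, vol. 56, 2008.

[18] A. Bhattacharya, J. P. Kharoufeh and B. Zeng, "Structured storage policies for energy distribution networks," *IISE Trans.*, 2018.

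[19] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," *Proc. SODA*, 2015.

[20] Federal Energy Regulatory Commission, Order No. 841, 2018.

## Appendix

We use the following standard fact [9], [11].

**Lemma 1.** *Fix a scenario and a convex set of types. Suppose that type $\theta$ incurs cost $\theta\cdot z(\theta')$ when it bids $\theta'$, with $z$ bounded. Put $U(\theta)=P(\theta)-\theta\cdot z(\theta)$. Then $\varepsilon$-truthfulness in this scenario is equivalent to*
$$U(\theta')\ge U(\theta)-(\theta'-\theta)\cdot z(\theta)-\varepsilon\quad\text{for all }\theta,\theta'. \tag{8}$$
*If (8) holds with $\varepsilon=0$, then $U$ is convex and Lipschitz, $-z(\theta)$ is a subgradient of $U$ at $\theta$, and*
$$U(\theta)-U(\theta')=\int_0^1(\theta'-\theta)\cdot z\big(\theta+s(\theta'-\theta)\big)\,ds. \tag{9}$$
*In particular, $z$ is then nonincreasing if $\theta$ is a scalar.*

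*Proof.* Inequality (8) restates (3) for type $\theta'$ bidding $\theta$. With $\varepsilon=0$, it makes $U$ a maximum of affine functions with bounded slopes. On a segment, a convex Lipschitz function is the integral of any selection of its subgradients. ∎

### A. Proof of Theorem 1

Call a schedule *regular* if it lies in the interior of $X$ and has no zero coordinate. Near a regular schedule, $D_T$ is linear. Let $\mathcal B=\{e_1,e_1-e_2,\dots,e_1-e_T\}$, which is a basis of $\mathbb R^T$.

Take regular schedules $x,x'$ with $x_1=x'_1=u_0$, and directions $e,e'\in\mathcal B$. Put $\sigma=\partial_eD_T(x)$ and $\sigma'=\partial_{e'}D_T(x')$. We first show that, for all small $|h|$,
$$\sigma'\big[\Phi(x+he)-\Phi(x)\big]=\sigma\big[\Phi(x'+he')-\Phi(x')\big]. \tag{10}$$

*Step 1: two scenarios with a common first window.* Choose $\delta>0$ so small that $x+he$ and $x'+he'$ are regular for $|h|\le\delta$, and that the plans below are feasible. Choose $c_0$ and $\eta>0$ with $[c_0-\eta\delta,c_0+\eta\delta]\subset I$. Functions that are not specified below are zero within the physical limits.

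In the first window, let the root cost be
$$f(u)=\tfrac\eta2(u-u_0)^2-c_0|u|\quad\text{for }|u-u_0|\le\delta,$$
and $+\infty$ elsewhere. It is convex because $u$ has constant sign on this interval. Require the advisory SOC in interval 2 to be $E_0+u_0-2\delta\operatorname{sgn}u_0$, and require idling in later advisory intervals.

If $u_0>0$, the planned discharge is $u-u_0+2\delta$. If $u_0<0$, it is $-u$. In both cases it is $|u|$ plus a constant. The first dispatch $u(c,\beta)$ therefore minimizes
$$\tfrac\eta2(u-u_0)^2+(c-c_0)|u|+\beta\Psi(u)\quad\text{over }|u-u_0|\le\delta,$$
where $\Psi(u)$ is the value of $\Phi$ on the plan. As $c$ ranges over $I$, $u(c,0)$ takes every value in $[u_0-\delta,u_0+\delta]$. Strong convexity gives
$$\tfrac\eta2\,|u(c,\beta)-u(c,0)|^2\le2\beta\max|\Psi|,$$
so $u(c,\beta)\to u(c,0)$ as $\beta\downarrow0$.

Complete the scenario $\omega$ as follows. In each window $t\ge2$, require idling in the advisory intervals. In the binding interval, require the SOC change $x_t$, unless $e=e_1-e_t$. In that case require instead that the SOC equal that of the schedule $x$ at time $t$. The realized schedule is then $x+(u(c,\beta)-u_0)e$.

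Define $\omega'$ in the same way from $x'$ and $e'$. The two scenarios have the same first window, and hence the same $u(c,\beta)$.

*Step 2: proof of (10).* Let $U,U'$ be the truthful profits in $\omega,\omega'$, and put $G=\sigma'U-\sigma U'$. The two throughputs are $D_T(x)+\sigma(u-u_0)$ and $D_T(x')+\sigma'(u-u_0)$. The terms in $u$ cancel in $G$, so (9) gives
$$G(c,\beta)-G(c',\beta)=(c'-c)\big[\sigma'D_T(x)-\sigma D_T(x')\big].$$
Hence $[G(c,0)-G(c,\beta)]/\beta$ does not depend on $c$.

By (8),
$$\Phi\big(x+(u(c,\beta)-u_0)e\big)\le\frac{U(c,0)-U(c,\beta)}{\beta}\le\Phi\big(x+(u(c,0)-u_0)e\big),$$
and similarly for $U'$. Let $\beta\downarrow0$ and write $h=u(c,0)-u_0$. We find that $\sigma'\Phi(x+he)-\sigma\Phi(x'+he')$ is constant for $|h|\le\delta$. This is (10).

*Step 3: integration.* By the theorems of Rademacher and Fubini, for almost every feasible first coordinate $u$, the function $\Phi$ is differentiable at almost every regular schedule with $x_1=u$. Among these schedules is some $x'$ with $x'_2<0$. There $\nabla D_T(x')\neq0$, so $\sigma'\ne0$ for some $e'\in\mathcal B$.

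Put $k(u)=\partial_{e'}\Phi(x')/\sigma'$. Differentiating (10) at $h=0$ for each $e\in\mathcal B$ gives
$$\nabla\Phi(x)=k(x_1)\nabla D_T(x)\quad\text{for almost every }x\in X.$$

Every nonzero $u$ in the interior of the range of $x_1$ is the first coordinate of a point in an open box of regular schedules with $x_2<0$. On this box, $\partial_2\Phi=-k(x_1)$, and $\partial_1\Phi$ is a constant multiple of $k(x_1)$. In the sense of distributions,
$$-k'=\partial_1\partial_2\Phi=\partial_2\partial_1\Phi=0 .$$
So $k$ is almost everywhere equal to a constant $k_+$ for $u>0$, and to a constant $k_-$ for $u<0$.

The Lipschitz function $\Phi-k_\pm D_T$ has zero gradient almost everywhere on the convex set $X\cap\{\pm x_1\ge0\}$, and is therefore constant there. It follows that $(k_+-k_-)D_T$ is constant on $X\cap\{x_1=0\}$. Since $D_T$ is not constant on that set, $k_+=k_-$. The two additive constants then agree as well. ∎

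### B. Proof of Theorem 2

Write $\theta^C=1-\kappa$ and $\theta^D=K+2+\nu$, with $(\kappa,\nu)\in[0,1]^2$. Absorb $(K+2)D_T-C_T$ into the payment. The cost is then $\kappa C_T+\nu D_T$, with $C_T,D_T\in[0,1]$.

Label the high-price and low-price scenarios $H$ and $L$. Let $a$ be the charge in interval 1, which is the same in both. Let $a_H,a_L$ be the charges and $b_H,b_L\le a$ the discharges in interval 2. For a randomized mechanism, use the means of these quantities and of the payments. The value is
$$S=-\kappa a+\tfrac12\big[(1-\nu)b_H-(1+\nu)b_L\big]-\tfrac12\big[(K+2+\kappa)a_H+(K+\kappa)a_L\big].$$
Its maximum is $S^*=\max\{0,(1-\nu)/2-\kappa\}$. The guarantee $S\ge\alpha S^*\ge0$ has three consequences.

- (i) For all types, $0\le S\le\frac12-\frac K2(a_H+a_L)$. So the total charges in $H$ and $L$ differ by at most $1/K$.
- (ii) If $\kappa=1$, then $0\le S\le-a/2$. So $b_H=b_L=0$.
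- (iii) If $\kappa=0$ and $\nu<1$, then $\alpha(1-\nu)/2\le S\le(1-\nu)(b_H-b_L)/2$. So $b_H-b_L\ge\alpha$.

Divide a side of the unit square into $n$ equal steps $\theta_0,\dots,\theta_n$, in increasing order. In a fixed scenario, let $z_j\in[0,1]$ be the total charge at $\theta_j$ if $\kappa$ varies along the side, and the total discharge if $\nu$ varies. By (8),
$$z_{j+1}/n-\varepsilon\le U(\theta_j)-U(\theta_{j+1})\le z_j/n+\varepsilon .$$
Summing over $j$,
$$-\frac1n-n\varepsilon\le U(\theta_0)-U(\theta_n)-\frac1n\sum_{j=0}^{n-1}z_j\le n\varepsilon .$$

Put $\Delta=U_H-U_L$ and $\gamma=1/n+2n\varepsilon$. Subtracting the estimates for the two scenarios and using (i)–(iii) gives
$$|\Delta(0,\nu)-\Delta(1,\nu)|\le 1/K+\gamma\quad(\nu=0,1),$$
$$|\Delta(1,0)-\Delta(1,1)|\le\gamma,\qquad \Delta(0,0)-\Delta(0,1)\ge\alpha-\gamma .$$
Going around the square, we obtain
$$\alpha\le 2/K+4/n+8n\varepsilon\quad\text{for every }n\ge1 .$$

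If $\varepsilon=0$, let $n\to\infty$. If $0<\varepsilon<1/144$, take $n=\lceil(2\varepsilon)^{-1/2}\rceil$. Then $4/n+8n\varepsilon\le8\sqrt{2\varepsilon}+8\varepsilon\le12\sqrt\varepsilon$. For larger $\varepsilon$, (4) follows from $\alpha\le1$. ∎

### C. Proof of Theorem 3

Let $\omega,\omega'$ agree through interval $\tau$. Let $\Delta=U_\omega-U_{\omega'}$ be the difference of the truthful profits, and write $\theta_t=(\theta_t^D,\theta_t^C)$. We show by induction on $t\ge\tau$ that $\Delta$ does not depend on $\theta_1,\dots,\theta_t$.

For every bid, the first $\tau$ dispatches coincide in the two scenarios. Equation (9) then gives the claim for $t=\tau$.

Let $t>\tau$, and assume the claim for $t-1$. Fix $\theta_{t+1},\dots,\theta_T$ and a compact segment on which only $\theta_t^D$ varies. Choose earlier bids that give $E_{t-1}=0$ along the whole segment in both scenarios. An empty ESR cannot discharge in interval $t$. By (9), both profits are constant on the segment, and so is $\Delta$. By the induction hypothesis, $\Delta$ is then constant on this segment for *every* choice of earlier bids.

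If only $\theta_t^C$ varies, argue in the same way with earlier bids that leave the ESR full, so that it cannot charge. Any two points of the open half-plane $\{\theta_t^D>\theta_t^C\}$ are joined within it by finitely many axis-parallel segments. Hence $\Delta$ does not depend on $\theta_t$, which completes the induction.

Thus $\Delta$ is constant. The convex functions $U_\omega$ and $U_{\omega'}$ are differentiable almost everywhere, with equal gradients. By Lemma 1, these gradients have components $(-x_t^-,x_t^+)$. So the two schedules coincide for almost every bid. ∎

### D. Proof of Theorem 4

*Step 1: separating charge and discharge.* For each node, we define convex functions $f^C,f^D$ on $[0,\infty)$, extended by $+\infty$ to negative arguments.

- If $f(0)$ is finite, put $f^C(a)=f(a)-f(0)$ and $f^D(b)=f(-b)$.
- If the domain of $f$ lies in $(0,\infty)$, put $f^C=f$, and let $f^D$ be $0$ at $0$ and $+\infty$ elsewhere.
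- If the domain lies in $(-\infty,0)$, put $f^D(b)=f(-b)$, and let $f^C$ be $0$ at $0$ and $+\infty$ elsewhere.

In each case, convexity gives $f^C(a)+f^D(b)\ge f(a-b)$ for $a,b\ge0$, with equality when $ab=0$.

Use the cumulative variables $y=(C_v,D_v)_v$. Write $v^-$ for the parent of $v$, and attach the realized state $y^0=(C_{t-1},D_{t-1})$ to the parent of the root. Define
$$Q(y^0,y)=\sum_vp_v\big[f^C_v(C_v-C_{v^-})+f^D_v(D_v-D_{v^-})+\psi_v(E_0+C_v-D_v)\big]$$
and $\ell(y)=\sum_{v\text{ a leaf}}p_vD_v$. Consider minimizing $Q(y^0,y)+c\,\ell(y)$. The objective is lower semicontinuous with bounded domain, so the minimizers form a nonempty compact set.

No minimizer has both increments positive at a node. Otherwise, subtract the smaller increment from $C$ and $D$ at that node and all its descendants. This preserves every SOC, does not increase $Q$, and strictly decreases $c\,\ell$.

On plans without simultaneous charge and discharge, the objective equals that of (2) plus the constant $cD_{t-1}$. The two problems therefore have the same optimal plans.

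*Step 2: submodularity.* Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. For real $a,b,a',b'$, the numbers $(a\vee a')-(b\vee b')$ and $(a\wedge a')-(b\wedge b')$ lie between $a-b$ and $a'-b'$, and have the same sum as these two. Hence a convex function of a difference of two variables is submodular, even if it takes the value $+\infty$. Every term of $Q$ has this form. So $Q$ is submodular jointly in $(y^0,y)$.

*Step 3: one window preserves the order.* Let $c<c'$ and $\tilde y^0\le y^0$. Let $y$ be the plan selected at $(y^0,c)$, and $\tilde y$ the plan selected at $(\tilde y^0,c')$. By Assumption A, both problems have the same $Q$. Step 2 gives
$$Q(y^0,y\vee\tilde y)+Q(\tilde y^0,y\wedge\tilde y)\le Q(y^0,y)+Q(\tilde y^0,\tilde y).$$
Since $\ell$ is linear with nonnegative coefficients,
$$c\,\ell(y\vee\tilde y)+c'\ell(y\wedge\tilde y)=c\,\ell(y)+c'\ell(\tilde y)-(c'-c)\big[\ell(\tilde y)-\ell(y\wedge\tilde y)\big]\le c\,\ell(y)+c'\ell(\tilde y).$$

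Add these inequalities and use the optimality of $y$. It follows that $y\wedge\tilde y$ is optimal at $(\tilde y^0,c')$. The tie-breaking rule then forces $y\wedge\tilde y=\tilde y$, that is, $\tilde y\le y$. In particular the root variables, which are the next realized states, are ordered.

Both runs start from $(C_0,D_0)=(0,0)$, so (5) follows by induction on $t$. No relation between successive forecasts was used.

For a generator, let $y_v$ be its output at node $v$ and $y^0$ its previous output. Let $Q$ consist of the convex system costs of the $y_v$, together with indicator functions of the capacity limits and of the ramp limits on $y_v-y_{v^-}$. Let $\ell(y)=\sum_vp_vy_v$. Steps 2 and 3 apply unchanged. The output in each interval is thus nonincreasing in the bid, and so is the cumulative output. ∎

### E. Proof of Theorem 5

By Theorem 4, each $b_t$ is a difference of bounded monotone functions, so (6) is well defined. The truthful profit is $U(c)=\int_c^{\bar c}D_T(s)\,ds$.

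*Statement 1.* Since $D_T$ is nonincreasing, for all $c,c'$,
$$U(c')-U(c)+(c'-c)D_T(c)=\int_c^{c'}\big[D_T(c)-D_T(s)\big]ds\ge0 .$$
This is (8) with $\varepsilon=0$.

*Statement 2.* Each $b_t(s)$ is nonnegative and depends only on $s$ and $\omega_1,\dots,\omega_t$.

*Statement 3.* For $d\ge0$, put
$$\Gamma_\omega(d)=\inf_{0<s\le\bar c}\{sd+U(s)\}.$$
Statement 1 gives $sD_T(c)+U(s)\ge P(c)$ for all $s$, with equality at $s=c$. Hence $\Gamma_\omega(D_T(c))=P(c)$. Taking $s=c$ in the infimum gives $\Gamma_\omega(d)-cd\le U(c)$ for every $d$, and the dispatch attains this bound.

*Statement 4.* By (9), the profit $\tilde U$ under any truthful payment satisfies $\tilde U(c)=U(c)+\tilde U(\bar c)$. That payment is therefore $P(c)+\tilde U(\bar c)$. Covering the cost of type $\bar c$ requires $\tilde U(\bar c)\ge0$.

*Statement 5.* With correct forecasts, each window replaces an optimal continuation by an optimal continuation. The resulting policy thus attains
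$$V(c)=\min\ \mathbb E\sum_t\big[f_t(x_t)+\psi_t(E_t)+c\,x_t^-\big],$$
where the minimum is over causal policies. The function $V$ is concave and Lipschitz, with supergradient $\mathbb E D_T(c)$. So $\mathbb E U(c)=V(\bar c)-V(c)$. Since the ESR is idle at $\bar c$,
$$\mathbb E P(c)=V(\bar c)-V(c)+c\,\mathbb E D_T(c)=\mathbb E\sum_t\big[f_t(0)+\psi_t(E_0)-f_t(x_t)-\psi_t(E_t)\big].$$
If $f_t=\lambda_tw$ and the $\psi_t$ only impose constraints, this equals $-\mathbb E\sum_t\lambda_tw(x_t)$, the expected net LMP revenue. ∎

### F. Proof of Theorem 6

Fix the order and the other bids. The price process $\lambda^k=\nabla F(A_{k-1})$ depends only on the bids of earlier participants. It is nonnegative, so the node costs in (2) are convex. Assumption A therefore holds for the $k$th participant. Statements 1 and 2 of Theorem 5, whose proofs apply equally to generators, give truthfulness and cost recovery on every path.

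For (7), fix an optimal joint policy, with average withdrawal $\bar w^*$ and average cost $\bar q^*$. Let $(w_k,q_k)$ be the outcome for the participant in position $k$, and let $(w_k^*,q_k^*)$ be that participant's part of the optimal policy. Its dispatch is optimal against $\lambda^k$, so
$$q_k+\langle\lambda^k,w_k\rangle\le q_k^*+\langle\lambda^k,w_k^*\rangle .$$
We also have $A_k-A_{k-1}=(w_k-A_{k-1})/k$ and $\|w_k-A_{k-1}\|\le2R$. Smoothness of $F$ now gives
$$kF(A_k)-(k-1)F(A_{k-1})+q_k\le F(A_{k-1})+\langle\lambda^k,w_k^*-A_{k-1}\rangle+q_k^*+\frac{2LR^2}{k}. \tag{11}$$

Condition on the first $k-1$ positions. Then $A_{k-1}$ and $\lambda^k$ are fixed, and the mean of $w_k^*$ is the average $B_k$ of the optimal withdrawals of the remaining participants. By convexity,
$$F(A_{k-1})+\langle\lambda^k,B_k-A_{k-1}\rangle\le F(B_k).$$

Unconditionally, $B_k$ is the mean of a uniform sample of size $M-k+1$ drawn without replacement. So $\mathbb E B_k=\bar w^*$ and $\mathbb E\|B_k-\bar w^*\|^2\le R^2/(M-k+1)$. By smoothness,
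$$\mathbb E F(B_k)\le F(\bar w^*)+\frac{LR^2}{2(M-k+1)} .$$
Also $\mathbb E q_k^*=\bar q^*$.

Take expectations in (11) and sum over $k$. The left side telescopes to $M\,\mathbb E J$, so
$$M\,\mathbb E J\le MJ^*+\frac52LR^2\sum_{k=1}^M\frac1k\le MJ^*+\frac52LR^2(1+\ln M).$$
This is (7). ∎
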